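# The Price of Reversal: When Temporal Dependence Structure Survives Time Reversal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward backward methods for Granger causality assume that reversing time preserves the dependence structure of a time series, with causes and effects exchanged. We determine how far this holds for arbitrary finite-state dynamics on an arbitrary graph. The *price of reversal* is the worst-case normalized excess log-loss of the best backward model of radius $r$. We prove that it lies between $\eta_{r+1}$ and $\eta_r$, where $\eta_r$ is the value of a linear program measuring the expansion of the graph at scale $r$. The upper bound comes from an explicit model whose lagged terms are the forward ones, transposed. It needs no assumption on coupling strength, noise or mixing. For classes of bounded degree, we show that backward Granger causality is local for all dynamics if and only if the class is hyperfinite, as lattices and planar graphs are. On every other class, sparse backward models fail on an open set of dynamics that includes monotone ones. Gaussian autoregressions of bounded norm and average variance avoid this obstruction on every graph.

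**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Time Series Analysis

**Keywords:** Time Reversal; Granger Causality; Hyperfinite Graphs

## 1. INTRODUCTION

Large multivariate time series can often be modeled because each component depends on few others. A user reacts to the accounts she follows, a gene responds to its regulators, and the weather at one location depends on the weather nearby. Granger causality [11] is the standard framework for describing this structure.

Cheng, Bahadori and Liu [6] proposed to learn the structure from both the original series and its time reversal. Their premise, motivated by classical mechanics, is that the reversed series usually has the same structure with its edges turned around. They justified this for vector autoregressions (VARs) with small coefficients, and for binary series in which the influence of any one node on the rest vanishes. They left open which more general models admit such an approach.

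The difficulty is that the backward dynamics involve the stationary distribution. Under strong coupling this distribution has no usable formula and can have long-range dependence. It is therefore unclear whether a local system remains even approximately local when it is read backward.

We show that the worst-case answer is determined by the geometry of the graph. Our main results are as follows.

- **A sharp formula.** On every directed graph, the price of reversal at radius $r$ satisfies $\eta_{r+1}\le\Pi_r\le\eta_r$ (Theorem 3.4). It is asymptotic to $D/r$ on a $D$-dimensional lattice. On $d$-regular graphs of large girth it tends to $(d-2)/(d-1)$.
- **A dichotomy.** A class of bounded degree graphs preserves locality for all dynamics exactly when its members can be cut into bounded pieces by removing a small fraction of edges. Three natural meanings of "preserves" give the same answer (Theorem 3.8).
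- **Robust failure.** On all other classes, sparse backward models fail for monotone dynamics over a fixed alphabet, and the failure survives every small perturbation (Theorem 3.7).

Section 2 fixes notation and reviews earlier work. Section 3 presents the backward models and their analysis. Section 4 evaluates the bounds on specific networks, and Section 5 concludes.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.** Let $G$ be a directed graph on a set $V$ of $N$ nodes. The parent set $\mathrm{pa}(i)$ always includes $i$. For $S\subseteq V$, put
$$\bar S=\bigcup_{i\in S}\mathrm{pa}(i),\qquad \partial S=\bar S\setminus S,\qquad \alpha(S)=\sum_{i\in S}\alpha_i .$$
The ball of radius $r$ around $i$, ignoring directions, is $B_r(i)$. We say that $G$ has *degree at most* $\Delta$ if each node has at most $\Delta$ parents and $\Delta$ children, counting itself.

A *network* on $G$ is a Markov chain $\{\mathbf y^{(t)}\}$ on $\{1,\dots,q\}^V$, $q\ge2$, with kernel
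$$K(x'\mid x)=\prod_{i\in V}p_i(x'_i\mid x_{\mathrm{pa}(i)}).$$
Longer lags reduce to this form by storing recent values at each node. Unless stated otherwise, the chain is stationary with law $\pi$. We write $X=\mathbf y^{(0)}$ and $X'=\mathbf y^{(1)}$, so the backward series has kernel $P(x\mid x')=\mathbb P(X=x\mid X'=x')$. Entropy and mutual information are denoted by $H$ and $I$. Logarithms have base 2, except in Section 3.2.

**Related Work.** Beyond [6], time reversal is used to reject spurious Granger causality. Winkler et al. [22] proved this valid for bivariate VARs with one-way coupling. Kořenek and Hlinka [14] studied when a first-order VAR is exactly transposed. Papadopoulos et al. [18] observed a gap between the forward and backward log-loss of language models, and related it to sparse maps having less sparse inverses.

For nonlinear lattice dynamics, Künsch [15] connected local reversal to the Gibbs property of the stationary law. Sang and Hsieh [19] obtain local reversal from a finite Markov length, and Chen and Grover [5] study it in directed percolation, where that length diverges. Our upper bound assumes nothing about the stationary law. Its entropy balance is in the tradition of Holley [12], and the loss of our block model is Ay's stochastic interaction [2].

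Two earlier results are close in spirit to our dichotomy. The Garden of Eden theorem for deterministic cellular automata holds exactly on amenable groups [4, 3]. El Alaoui and Montanari [7] showed that, with side information, local algorithms estimate independent labels optimally on amenable graphs but can fail on random regular graphs. Neither result treats the reversal of a stationary process or quantifies its cost.

Our lower bounds build on the entropy-increasing map of Ornstein and Weiss [17], and on the link between expansion and limited independence [21, 1]. The use of matchings to construct such maps also appears in [3].

## 3. MODEL ANALYSIS

We begin with the backward models. We then treat Gaussian series, general discrete series, and classes of bounded degree.

### 3.1 Local Backward Models

A local backward model must allow dependence between nodes at the same time.

**Example 3.1.** On a path, let $x'_1=x_1$ and $x'_i=x_i+x_{i-1}$ modulo 2. The uniform law is stationary, and $x_i=x'_1+\dots+x'_i$. Predicting each node from $x'$ alone therefore gives a dense graph. With one instantaneous term, $x_i=x'_i+x_{i-1}$ is local again.

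**Definition.** Let $\mathcal S$ be a family of node sets that contains all singletons and is closed under taking subsets. An *$\mathcal S$-local backward model* is a kernel
$$Q(x\mid x')=\frac1{Z(x')}\prod_{S\in\mathcal S}\psi_S(x_{\bar S},x'_S),\qquad \psi_S\ge0,$$
with $Z(X')>0$ almost surely. Its *loss* is $\mathbb E\log[P(X\mid X')/Q(X\mid X')]$. Let $L(\mathcal S)$ be the infimum of the loss over such models. The *price of reversal* is
$$\Pi(\mathcal S)=\sup\frac{L(\mathcal S)}{N\log q},$$
taken over all alphabets and all networks on $G$.

Stationarity gives $H(X\mid X')=H(X'\mid X)$. Thus $L(\mathcal S)$ is the gap between the best local backward log-loss and the forward log-loss.

We use two families. The family $\mathcal B_r$ consists of all subsets of balls of radius $r$. The family $\mathcal S_k$ consists of all sets of at most $k$ nodes, however far apart. The latter covers every backward Bayesian network in which each node depends on fewer than $k$ others.

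The graph enters through the following quantity.

**Definition.** The *Hall deficit* of $\mathcal S$ is
$$\eta(\mathcal S)=\frac1N\max\Big\{\alpha(V)-\beta(V):\ \alpha,\beta\in[0,1]^V,\ \ \alpha(S)\le\beta(\bar S)\text{ for all }S\in\mathcal S\Big\}.\tag{1}$$

Think of node $i$ as demanding $\alpha_i$ from its parents and supplying $\beta_i$ to its children. Then $\eta$ is the largest shortage per node that no set in $\mathcal S$ reveals. We write $\eta_r=\eta(\mathcal B_r)$ and $\Pi_r=\Pi(\mathcal B_r)$.

For weights $\lambda_S\ge0$ on $\mathcal S$, put $c_i=\sum_{S\ni i}\lambda_S$ and $\bar c_i=\sum_{\bar S\ni i}\lambda_S$. The Lagrangian of the maximum in (1) is $\sum_i[\alpha_i(1-c_i)+\beta_i(\bar c_i-1)]$. Linear programming duality therefore gives
$$N\eta(\mathcal S)=\min_{\lambda\ge0}\sum_i\big[(1-c_i)_++(\bar c_i-1)_+\big].\tag{2}$$

Some minimizer has all $c_i\le1$. Indeed, if $c_i>1$, move weight from sets $S\ni i$ to $S\setminus\{i\}$ until $c_i=1$. This changes no other $c_j$ and increases no $\bar c_j$.

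> **Algorithm 1** Transposed Backward Model
>
> **Input:** forward rules $p_i$, family $\mathcal S$, marginals $\pi(x_{\bar S})$ of $X$.
>
> Find a minimizer $\lambda$ of (2) with all $c_i\le1$.
>
> **Return** $Q(x\mid x')\propto\prod_ip_i(x'_i\mid x_{\mathrm{pa}(i)})\ \prod_S\pi(x_{\bar S})^{\lambda_S}$.

In this model, $x_j$ interacts with $x'_i$ only if $j\to i$ is a forward edge. The lagged structure is exactly transposed and keeps its forward parameters. All corrections are local and instantaneous.

> **Algorithm 2** Block Backward Model
>
> **Input:** a partition of $V$ into blocks $J$.
>
> **Return** $Q(x\mid x')=\prod_J\mathbb P(X_J=x_J\mid X'_J=x'_J)$.

### 3.2 Analysis of Continuous Time Series

Consider a stable VAR $\mathbf y^{(t)}=A\mathbf y^{(t-1)}+\boldsymbol\epsilon^{(t)}$, where $\boldsymbol\epsilon^{(t)}\sim\mathcal N(0,I)$ and $A$ is supported on $G$. Let $\Gamma$ be its stationary covariance. We define $L$ using densities.

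**Theorem 3.1.** *Suppose that $\|A\|_{\rm op}\le a$ with $a\ge1$, and that $\operatorname{tr}\Gamma\le\kappa N$. For every graph, every integer $\tau\ge1$ and every $r\ge4\tau^3a^{2\tau}$,*
$$L(\mathcal B_r)\le(\kappa+1)N/\sqrt\tau .$$

*Proof.* Since $\sum_{t\ge0}\|A^t\|_F^2=\operatorname{tr}\Gamma$, some $1\le k\le\tau$ has $\|A^k\|_F^2\le\kappa N/\tau$. Put
$$R=A^k,\qquad \Gamma_k=\sum_{t=0}^{k-1}A^t(A^t)^\top,\qquad C=\Gamma_k+\sqrt\tau\,RR^\top .$$
Then $\Gamma=\Gamma_k+R\Gamma R^\top$, $\Gamma_k\succeq I$, and $R^\top C^{-1}R\preceq\tau^{-1/2}I$. Hence
$$\operatorname{tr}(C^{-1}\Gamma)\le N+\frac{\kappa N}{\sqrt\tau},\qquad \ln\frac{\det C}{\det\Gamma}\le\ln\frac{\det C}{\det\Gamma_k}\le\sqrt\tau\,\|R\|_F^2\le\frac{\kappa N}{\sqrt\tau}.$$

We have $I\preceq C\preceq\Lambda I$ with $\Lambda=2\tau a^{2\tau}$. Define
$$\Theta=\Lambda^{-1}\sum_{0\le j<\lceil\Lambda\tau\rceil}(I-C/\Lambda)^j .$$
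Then $(1-e^{-\tau})C^{-1}\preceq\Theta\preceq C^{-1}$. Entries of $C$ vanish beyond distance $2\tau$, so entries of $\Theta$ vanish beyond distance $2\Lambda\tau^2\le r$.

Let $\nu=\mathcal N(0,\Theta^{-1})$. The model $Q(x\mid x')\propto\nu(x)K(x'\mid x)$ is $\mathcal B_r$-local. By the chain rule for relative entropy, its loss is at most
$$\mathrm{KL}(\pi\,\|\,\nu)=\tfrac12\big[\operatorname{tr}(\Theta\Gamma)-N-\ln\det(\Theta\Gamma)\big]\le\frac{\kappa N}{\sqrt\tau}-\frac N2\ln(1-e^{-\tau}).$$
The last term is at most $N/\sqrt\tau$. □

Thus a Gaussian VAR has an approximately local reversal without small coefficients or a stability margin. The graph plays no role in the bound. For nonlinear dynamics it is decisive.

### 3.3 Analysis of Discrete Time Series

We use the generalized Hölder inequality [9, 10]. Suppose that sets $J\subseteq V$ carry weights $\omega_J\ge0$, and that each node is covered with total weight at least 1. Then nonnegative functions $f_J$ satisfy
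$$\sum_x\prod_Jf_J(x_J)^{\omega_J}\le\prod_J\Big(\sum_{x_J}f_J(x_J)\Big)^{\omega_J}.\tag{3}$$
Its entropy form is Shearer's inequality, $H(Y)\le\sum_J\omega_JH(Y_J)$.

**Theorem 3.2.** *For every network, Algorithm 1 has loss at most $\eta(\mathcal S)N\log q$.*

*More generally, let the initial law be arbitrary and let the rules vary with time. If Algorithm 1 is applied at each of $T$ steps, using the current rules and marginals, its total loss is at most $(T\eta(\mathcal S)+1)N\log q$.*

*Proof.* Consider one step, and let $\pi$ and $\pi'$ be the laws of $X$ and $X'$. Put $\nu(x)=\prod_S\pi(x_{\bar S})^{\lambda_S}$ and $\mu_i=(1-\bar c_i)_+$. For fixed $x'$, define
$$f_S(x_{\bar S})=\pi(x_{\bar S})\prod_{i\in S}p_i(x'_i\mid x_{\mathrm{pa}(i)}).$$
The sum of $f_S$ over $x_{\bar S}$ is $\pi'(x'_S)$.

Since $c_i\le1$, we have $p_i\le p_i^{c_i}$, so $\nu K\le\prod_Sf_S^{\lambda_S}$. Apply (3) to these functions, together with the constant function 1 on each singleton $\{i\}$ with weight $\mu_i$. This gives
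$$Z(x')\le q^{\mu(V)}\prod_S\pi'(x'_S)^{\lambda_S}.$$

The true backward kernel is $\pi(x)K(x'\mid x)/\pi'(x')$. The factor $K$ cancels in the loss, which is therefore at most
$$H(X')-H(X)+\sum_S\lambda_S\big[H(X_{\bar S})-H(X'_S)\big]+\mu(V)\log q .$$
Now $H(X_{\bar S})\le H(X_S)+|\partial S|\log q$, and by (2),
$$\sum_S\lambda_S|\partial S|+\mu(V)=\sum_i\big[\bar c_i-c_i+(1-\bar c_i)_+\big]=N\eta(\mathcal S).$$
With $\Phi(Y)=\sum_S\lambda_SH(Y_S)-H(Y)$, the loss is at most
$$\Phi(X)-\Phi(X')+\eta(\mathcal S)N\log q .$$

Under stationarity the first two terms cancel. In general they telescope over time. We have $\Phi\le\sum_ic_i\log q$, while Shearer's inequality gives $\Phi\ge-\sum_i(1-c_i)\log q$. Their total contribution is thus at most $N\log q$. □

The loss of the block model can be computed exactly.

**Proposition 3.1.** *The loss of Algorithm 2 equals $\sum_JI(X'_J;X_{\partial J}\mid X_J)$, which is at most $\sum_J|\partial J|\log q$.*

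*Proof.* The loss is $\sum_JH(X_J\mid X'_J)-H(X\mid X')$. Stationarity lets us exchange $X$ and $X'$ in each term. Finally, $H(X'\mid X)=\sum_JH(X'_J\mid X_{\bar J})$. □

Our lower bounds use the fact that a local model cannot distinguish laws with the same local marginals.

**Lemma 3.3.** *Suppose that $\tilde X'$ has the law of $X'$, and that $(\tilde X_{\bar S},\tilde X'_S)$ has the law of $(X_{\bar S},X'_S)$ for every $S\in\mathcal S$. Then*
$$L(\mathcal S)\ge H(\tilde X\mid\tilde X')-H(X\mid X').$$

*Proof.* Each $\log\psi_S$, and also $\log Z$, has the same expectation under both laws. Hence
$$-\mathbb E\log Q(X\mid X')=-\mathbb E\log Q(\tilde X\mid\tilde X')\ge H(\tilde X\mid\tilde X').\qquad\square$$

Let $\bar{\mathcal S}$ consist of all subsets of the sets $\bar S$, $S\in\mathcal S$. A matrix whose rows and columns are assigned to nodes is *local* if the rows of $i$ vanish outside the columns of $\mathrm{pa}(i)$. We can now state the main theorem.

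**Theorem 3.4.** *For every directed graph and every family $\mathcal S$,*
$$\eta(\bar{\mathcal S})\le\Pi(\mathcal S)\le\eta(\mathcal S).$$
*In particular, $\eta_{r+1}\le\Pi_r\le\eta_r$ for all $r\ge0$.*

*Proof.* The upper bound is Theorem 3.2. The last statement follows from the first because $\bar{\mathcal B}_r\subseteq\mathcal B_{r+1}$.

For the lower bound, take a rational maximizer $(\alpha,\beta)$ of (1) for $\bar{\mathcal S}$, with common denominator $m$. Each node holds a vector in $\mathbb F^m$, where $\mathbb F$ is a large prime field. Call the first $m\alpha_i$ coordinates of node $i$ *written*, and its first $m\beta_i$ coordinates *read*. In one step, the written coordinates become a local matrix $M$ times the previous read coordinates. All other coordinates are drawn independently and uniformly.

We choose $M$ with two properties:

1. For each $J\in\bar{\mathcal S}$, the rows of the nodes in $J$ are linearly independent.
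2. The rows of the coordinates that are both written and read are linearly independent.

Regard the allowed entries of $M$ as indeterminates. The constraints in (1) are Hall's condition for matching the rows of $J$ to distinct allowed columns. Hence some maximal minor of these rows is a nonzero polynomial. The same holds for property 2, by matching each coordinate to itself. The product of these finitely many minors is a nonzero polynomial. It takes a nonzero value once $|\mathbb F|$ exceeds its degree.

Let $\tilde X$ be uniform on all states, let $\tilde X'$ be its successor, and let $\pi$ be the law of $\tilde X'$. By property 2, the read coordinates are uniform under $\pi$. The kernel depends only on these coordinates, so $\pi$ is stationary.

By property 1, $\pi$ is uniform on each $\bar S$ with $S\in\mathcal S$. The pairs $(X,X')$ and $(\tilde X,\tilde X')$ therefore satisfy the hypotheses of Lemma 3.3. Both have the same forward conditional entropy, so
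$$L(\mathcal S)\ge H(\tilde X)-H(X)=N\log q-H(X).$$

The written coordinates are a function of $m\beta(V)$ field elements, and there are $mN-m\alpha(V)$ other coordinates. Thus $H(X)\le[N-\alpha(V)+\beta(V)]\log q$, which gives $L(\mathcal S)\ge\eta(\bar{\mathcal S})N\log q$. □

The bounds differ by one step in the radius and by no constant factor. In this sense Algorithm 1 is optimal in the worst case, even among models whose lagged terms are not the transposed ones.

### 3.4 Analysis of Bounded Degree Networks

The alphabet in Theorem 3.4 depends on the graph, and the extremal rules are algebraically special. We now remove both features.

A class of graphs is *hyperfinite* [8] if, for every $\varepsilon>0$, there is a $k$ such that each member can be partitioned into blocks of at most $k$ nodes with at most $\varepsilon N$ edges between blocks. The first lemma is a standard rounding argument (compare [13, 20]).

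**Lemma 3.5.** *A graph of degree at most $\Delta$ has a partition into blocks of at most $k$ nodes with at most $2\Delta^2\eta(\mathcal S_k)N$ edges between blocks.*

*Proof.* Take a minimizer of (2) with all $c_i\le1$, and add weight $1-c_i$ to each singleton $\{i\}$. Every node is now covered with weight exactly 1, and $\sum_S\lambda_S|\partial S|\le\Delta\,\eta(\mathcal S_k)N$.

Give each set $S$ an independent exponential clock of rate $\lambda_S$. Assign each node to the earliest set that contains it. For an edge $j\to i$, let $t_{ij}$ be the weight of the sets containing $i$ but not $j$. The sets containing $j$ but not $i$ have the same weight, so the edge is cut with probability at most $2t_{ij}$. Finally, the sum of $t_{ij}$ over edges is at most $\Delta\sum_S\lambda_S|\partial S|$. □

The next lemma gives a binary local matrix with many more rows than columns. Its rows remain locally independent when a sparse random set of columns is deleted.

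**Lemma 3.6.** *Given $\Delta$ and $\theta>0$, there are $\rho\in(0,1)$ and $b_0$ with the following property. Let $G$ have degree at most $\Delta$ and $\eta(\mathcal S_k)\ge\theta$. Let $b\ge b_0$, and let $E\subseteq V$ be a random set with $\mathbb P(J\subseteq E)\le\rho^{|J|}$ for all $J$.*

*Then there are a local matrix $M$ over $\mathbb F_2$, with $b$ columns and $a_i\le2b$ rows at node $i$, and a set $W=W(E)\subseteq V\setminus E$ such that:*

1. *$\mathbb E\,a(W)\ge(1+\theta/2)bN-N$.*
2. *After the columns of $E$ are deleted, no linear relation among the rows of at most $k$ nodes involves a row of $W$.*

*Proof.* Take a maximizer of (1) and put $w_i=1+\alpha_i-\beta_i\in[0,2]$. Then $w(V)\ge(1+\theta)N$. For $|S|\le k$,
$$w(S)\le\beta(\bar S)+\sum_{i\in\bar S}(1-\beta_i)=|\bar S|.$$
Set $\gamma=\theta/12$ and $a_i=\lfloor(1-2\gamma)bw_i\rfloor$. Fill the allowed entries of $M$ with independent fair bits, independently of $E$.

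Link two nodes if they share a parent. Call a set $S$ *bad* if $|S|\le k$, it is connected under these links, and it is exactly the set of nodes involved in some relation after the deletion.

A fixed combination of rows involving exactly the nodes of $S$ is uniform on the columns of $\bar S\setminus E$. Given any $E$ with $|\bar S\cap E|\le\gamma|\bar S|$, the set $S$ is therefore bad with probability at most
$$2^{a(S)-(1-\gamma)b|\bar S|}\le2^{-\gamma b|S|}.$$
The event $|\bar S\cap E|>\gamma|\bar S|$ has probability at most $(2\rho^\gamma)^{|\bar S|}$. This is at most $(2\rho^\gamma)^{|S|}$ for small $\rho$.

Let $W$ consist of the nodes outside $E$ that lie in no bad set. A node lies in at most $(e\Delta^2)^s$ connected sets of size $s$. Hence, for small $\rho$ and large $b_0$,
$$\mathbb P(i\notin W)\le\rho+\sum_{s\ge1}(e\Delta^2)^s\big[2^{-\gamma bs}+(2\rho^\gamma)^s\big]\le\gamma .$$
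Since $\theta\le1$, we have $(1-3\gamma)(1+\theta)\ge1+\theta/2$. Property 1 thus holds on average over $M$, and so for some $M$.

For property 2, split the nodes of a relation into connected components. These have disjoint parent sets, so each supports a relation and is bad. □

We also consider backward models with hidden variables. A *$k$-sparse simulator* is a map $\hat X=g(X',\omega)$ in which each $\hat X_j$ reads a fixed set of at most $k$ nodes of $X'$. The noise $\omega$ is independent of $X'$, but is otherwise arbitrary and is shared by all nodes. Let $d_i$ be the total variation distance between the laws of $(\hat X_{\mathrm{pa}(i)},X'_i)$ and $(X_{\mathrm{pa}(i)},X'_i)$. Let $D_k$ be the infimum of $\frac1N\sum_id_i$ over such simulators.

Rules on an alphabet of bit strings are *monotone* if all bits update independently, with activation probabilities that are nondecreasing in the previous state.

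**Theorem 3.7.** *Given $\Delta$ and $\theta>0$, there are $q$ and $\delta>0$ with the following property. If $G$ has degree at most $\Delta$ and $\eta(\mathcal S_{2\Delta k})\ge\theta$, then there are monotone rules $p_i$ on $G$ such that every network on $G$ whose rules $p_i^*$ satisfy*
$$\max_{i,x}\big\|p^*_i(\cdot\mid x)-p_i(\cdot\mid x)\big\|_{\rm TV}\le\delta$$
*has $L(\mathcal S_k)\ge N$ and $D_k\ge1/\log q$.*

*Proof.* **Constants.** Take $\rho,b_0$ from Lemma 3.6. Choose $n$ so large that $b=n-\lceil\sqrt n\rceil$ satisfies
$$b\ge b_0,\qquad(1+\theta/2)b-1\ge n+3,\qquad(n+1)2^{b-n}\le\rho^{\Delta^4}/2 .$$
Put $m=4^b(\Delta n+1)$ and $q=2^{n+m}$. Choose $\varepsilon>0$ with $\varepsilon\log q\le1$ and $3\Delta^2\varepsilon\le\rho^{\Delta^4}/2$. Set $\delta=2^{-n}\varepsilon$.

Divide the strings of each Hamming weight in $\{0,1\}^n$ into *cells* of size $2^b$. Fewer than $2^b$ strings of each weight are left over. Let $\chi$ map each cell bijectively onto $\mathbb F_2^b$, and map leftovers to 0.

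**Exposed nodes.** For each node $i$ and time $t\in\{-1,0,1\}$, independently draw a uniform string $\xi_i^{(t)}\in\{0,1\}^n$ and declare a *fault* with probability $\varepsilon$. Put $j$ in $E$ if $\xi_j^{(-1)}$ is a leftover, or if some node at most two directed steps downstream of $j$ has a fault at one of these times.

Each node lies in $E$ with probability at most $\rho^{\Delta^4}$. Every set $J$ contains at least $|J|/\Delta^4$ nodes whose downstream sets are disjoint, so $\mathbb P(J\subseteq E)\le\rho^{|J|}$. Take $M$ and $W$ from Lemma 3.6, with $2\Delta k$ in place of $k$.

**The rules.** Node $i$ holds $(u_i,v_i)\in\{0,1\}^n\times\{0,1\}^m$. Under $p_i$, the new $u_i$ is uniform. The new $v_i$ is the unary code of
$$f_i(u)=2^{a_i}\sum_{j\in\mathrm{pa}(i)}|u_j|+[M\chi(u)]_i .$$
Here $|u_j|$ is the Hamming weight, and the last term is read as an integer in $[0,2^{a_i})$. Turning on a bit of a parent's string raises the first term by $2^{a_i}$ and lowers the second by less. The rules are therefore monotone.

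Identify integers with their unary codes. For any jointly distributed register values $\hat u,\hat v$, Fano's inequality gives
$$H(\hat v)\le nN+\sum_i\big[1+\mathbb P(\hat v_i\ne f_i(\hat u))\log q\big].\tag{4}$$

**The substitution.** Each $p_i(\cdot\mid x)$ is uniform on $2^n$ points, so $p_i^*\ge(1-\varepsilon)p_i$. We can thus run the perturbed network from $\mathbf y^{(-2)}\sim\pi$ as follows. A node without a fault follows $p_i$, using the string $\xi_i^{(t)}$. A faulty node follows the residual kernel, using separate randomness. Write $X=(u,v)$. Applying (4) with $\hat u=u^{(-1)}$ gives $H(v)\le(n+2)N$.

Let $\mathcal H$ record all the underlying randomness except the labels $\chi(\xi_j^{(-1)})$ for $j\notin E$. In particular, it records the cells of those strings. Given $\mathcal H$, the hidden labels are independent and uniform.

All parents and grandparents of faulty nodes lie in $E$, so $u$ and $X'$ are determined by $\mathcal H$. So is $v_i$ when $i$ is faulty at time 0. For every other $i$, the first term of $v_i=f_i(u^{(-1)})$ is determined by $\mathcal H$, and the second is affine in the hidden labels.

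Form $\tilde v$ by replacing this second term with fresh uniform bits at each $i\in W$, and let $\tilde X=(u,\tilde v)$. By property 2 of Lemma 3.6, $\tilde X_J$ and $X_J$ have the same law given $\mathcal H$ whenever $|J|\le2\Delta k$. By property 1,
$$H(\tilde v\mid\mathcal H)\ge(n+3)N .$$
Lemma 3.3, applied to $(\tilde X,X')$, now yields
$$L(\mathcal S_k)\ge H(\tilde v\mid u,X')-H(v\mid u,X')\ge H(\tilde v\mid\mathcal H)-H(v)\ge N .$$

**Simulators.** Write $X'=(u',v')$, and let $\hat u$ be the $u$-part of a simulator's output. The event $v'_i\ne f_i(\hat u)$ has probability at most $\varepsilon+d_i$. It involves at most $\Delta k+1$ nodes of $X'$. Its probability is therefore unchanged when $X'$ is replaced by $\tilde X$, which has the same marginals on sets of that size. By (4),
$$(n+3)N\le H(\tilde v)\le(n+2)N+\log q\sum_id_i .$$
Hence $D_k\ge1/\log q$. □

It remains to express locality in terms of Granger causality. Fix an ordering of the nodes, as in a recursive structural VAR, and let $R_i$ be the set of nodes before $i$. Define
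$$F_r=\frac1N\sum_iI\big(X_i;X'\ \big|\ X'_{B_r(i)},\,X_{R_i\cap B_r(i)}\big).$$
This is the average backward Granger causality from beyond distance $r$, controlling for nearby instantaneous effects. Its forward counterpart is zero for all $r\ge1$.

**Theorem 3.8.** *For a class of graphs of bounded degree, the following are equivalent. Each limit is required for every fixed $q$, uniformly over all graphs in the class and all networks on them.*

*(a) The class is hyperfinite.*

*(b) $F_r\to0$ as $r\to\infty$, uniformly over orderings.*

*(c) $L(\mathcal S_k)/N\to0$ as $k\to\infty$.*

*(d) $D_k\to0$ as $k\to\infty$.*

*Proof.* Assume (a). Take blocks of at most $k$ nodes with at most $\varepsilon N$ cut edges. We may assume that the blocks are connected. By Proposition 3.1, Algorithm 2 has loss at most $\varepsilon N\log q$, which gives (c).

Sampling from that model is a $k$-sparse simulator. It has $d_i=0$ whenever $\mathrm{pa}(i)$ lies in one block, which gives (d).

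For $r\ge k$, the block $J$ containing $i$ lies in $B_r(i)$. The $i$th term in $NF_r$ is then at most
$$H(X_i\mid X'_J,X_{R_i\cap J})-H(X_i\mid X',X_{R_i}).$$
By the chain rule, these bounds sum to the loss of Algorithm 2. This gives (b).

Now suppose that (a) fails. By Lemma 3.5, there is $\theta>0$ such that, for every $k$, some graph in the class has $\eta(\mathcal S_k)\ge\theta$. Theorem 3.7 shows that (c) and (d) fail.

To refute (b), fix $r$ and take $k=(2\Delta)^r$, which bounds the size of every ball of radius $r$. Apply Lemma 3.6 with $E=\emptyset$ and a fixed $b\ge\max(b_0,4/\theta)$. Keep only the rows of $W$. At least $(b+1)N$ rows remain, and the rows of any $k$ nodes are independent. Choose a basis among the rows. There are only $bN$ columns, so at least $N$ rows lie outside the basis.

Use three registers $(u,v,z)$, padded to $5b$ bits per node. The new $u$ is uniform, the new $v$ is $Mu$, and the new $z$ copies the basis coordinates of $v$.

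In stationarity, the nonbasis coordinates of $v_i$ at time 0 are a function of $X'$. They are also uniform and independent of the conditioning variables in the $i$th term of $F_r$. Indeed, those variables are other coordinates of $v$ in $B_r(i)$, together with variables independent of all of $v$. The $i$th term is thus at least the number of nonbasis rows at $i$. Hence $F_r\ge1$ for every ordering. □

### 3.5 Summary and Discussion

The results share one mechanism. A stationary region loses information at the rate at which it gains it, and it gains information only through its own noise and its boundary. When boundaries are small, this balance forces the reversal to be nearly local. When small sets expand, the dynamics can maintain redundancy that no small set reveals, and a sparse backward model mistakes it for noise.

The results have the following limits. The lower bounds are worst-case statements, and the exact constant in Theorem 3.4 uses large alphabets. The counterexample to (b) is not claimed to be robust. The bounds on $L$ concern models without latent variables, while those on $D_k$ allow arbitrary latent noise. Finally, we study the backward process itself, and make no claim about the finite-sample benefit of averaging in [6].

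## 4. RESULTS ON SPECIFIC NETWORKS

We now evaluate the bounds analytically. In the lattice and regular graph examples, edges run in both directions and all balls of a given radius have equal size. Putting weight $1/|B_{r+1}|$ on each ball of radius $r$ in (2) then gives
$$\eta_r\le1-|B_r|/|B_{r+1}|.\tag{5}$$

**Lattices.** Take a $D$-dimensional torus of side at least $2r+5$, and join nodes at $\ell_\infty$ distance 1. For nonempty $S\subseteq B_r$, the Brunn–Minkowski inequality applied to unit cubes gives $|\bar S|^{1/D}\ge|S|^{1/D}+2$. Hence $\alpha_i=1$ and $\beta_i=|B_r|/|B_{r+1}|$ are feasible in (1), and (5) is an equality. The same holds at radius $r+1$, so
$$1-\Big(\frac{2r+3}{2r+5}\Big)^D\le\Pi_r\le1-\Big(\frac{2r+1}{2r+3}\Big)^D .$$
Thus $\Pi_r=D/r+O_D(r^{-2})$.

**Planar Networks.** A planar graph of bounded degree splits into blocks of at most $k$ nodes after cutting $O(N/\sqrt k)$ edges [16]. Algorithm 2 then loses $O(\log q/\sqrt k)$ bits per node, whatever the dynamics.

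**Regular Graphs of Large Girth.** Let $G$ be $d$-regular with $d\ge3$. If $S$ is nonempty and $\bar S$ induces a forest, counting the edges that touch $S$ gives $|\bar S|\ge(d-1)|S|+2$. When the girth exceeds $2r+5$, the choice $\alpha_i=1$, $\beta_i=1/(d-1)$ is therefore feasible for $\mathcal B_{r+1}$. Together with (5), this gives
$$\frac{d-2}{d-1}\le\Pi_r\le1-\frac1{d-1+2/|B_r|}.$$
Since $\alpha_i=1$, the network built in Theorem 3.4 is deterministic, and $H(X\mid X')=0$. Its past is a function of its present. Yet every model of radius $r$ pays at least a fraction $(d-2)/(d-1)$ of the log-loss of uniform guessing.

**Binary Influence Networks.** Apply Theorem 3.7 with $\theta=1/2$ to 3-regular graphs whose girth is large relative to $k$. Treat each bit as a node whose parents are all bits of the original parents. With $\delta'=\delta/\log q$, replace each activation probability $\phi$ by
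$$(1-\delta')\phi+\delta'\,\frac{1+\#\text{active parents}}{2+\#\text{parents}} .$$
This stays within the allowed perturbation. The resulting binary network has bounded degree and strictly positive noise, and each active parent raises the activation probability by at least a fixed amount. It therefore satisfies Assumption 3.1 of [6].

Nevertheless, every $\mathcal S_k$-local backward model loses at least $1/\log q$ bits per node, and none of these constants depends on $k$. So monotone, significant influence alone does not give a sparse reversal. This is consistent with Theorem 3.5 of [6], which also assumes diminishing influence.

## 5. CONCLUSION AND FUTURE WORK

We determined the worst-case cost of modeling a network time series backward, on every graph, up to one step in the radius. The cost is an expansion parameter of the graph, and the upper bound is achieved by transposing the forward interactions and adding local instantaneous terms. For bounded degree, the premise of forward backward methods holds approximately for all finite-state dynamics exactly on hyperfinite classes.

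Two questions remain open here. One is the exact price for a fixed small alphabet. The other is whether the same dichotomy holds when nodes update asynchronously in continuous time.

## References

[1] B. Applebaum, Y. Ishai, and E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Comput. Complexity*, 2008.

[2] N. Ay. Information geometry on complexity and stochastic interaction. *Entropy*, 2015.

[3] L. Bartholdi. Gardens of Eden and amenability on cellular automata. *J. Eur. Math. Soc.*, 2010.

[4] T. Ceccherini-Silberstein, A. Machì, and F. Scarabotti. Amenable groups and cellular automata. *Ann. Inst. Fourier*, 1999.

[5] Y.-H. Chen and T. Grover. Local reversibility and divergent Markov length in 1+1-D directed percolation. *arXiv:2512.07220*, 2025.

[6] D. Cheng, M. T. Bahadori, and Y. Liu. FBLG: A simple and effective approach for temporal dependence discovery from time series data. In *KDD*, 2014.

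[7] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields*, 2021.

[8] G. Elek. The combinatorial cost. *Enseign. Math.*, 2007.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[10] E. Friedgut. Hypergraphs, entropy, and inequalities. *Amer. Math. Monthly*, 2004.

[11] C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 1969.

[12] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, 1971.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[14] J. Kořenek and J. Hlinka. Causality in reversed time series: Reversed or conserved? *Entropy*, 2021.

[15] H. Künsch. Time reversal and stationary Gibbs measures. *Stochastic Process. Appl.*, 1984.

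[16] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

[17] D. Ornstein and B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.*, 1987.

[18] V. Papadopoulos, J. Wenger, and C. Hongler. Arrows of time for large language models. In *ICML*, 2024.

[19] S. Sang and T. H. Hsieh. Stability of mixed-state quantum phases via finite Markov length. *Phys. Rev. Lett.*, 2025.

[20] O. Schramm. Hyperfinite graph limits. *Electron. Res. Announc. Math. Sci.*, 2008.

[21] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.

[22] I. Winkler, D. Panknin, D. Bartz, K.-R. Müller, and S. Haufe. Validity of time reversal for testing Granger causality. *IEEE Trans. Signal Process.*, 2016.
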